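\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\sX}{\mathsf X}
\newcommand{\sA}{\mathsf A}
\newcommand{\sE}{\mathsf E}
\newcommand{\PX}{\mathcal P(\mathsf X)}
\newcommand{\cH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ord}{ord}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{One Equilibrium Flow Determines a Mean-Field Game:\\ Identification and Sharp Minimax Rates for\\ Kernel Based Inverse Reinforcement Learning}
\author{Claude}
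\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether inverse reinforcement learning (IRL) can learn how the reward of a mean-field game (MFG) depends on the population, when that dependence is nonparametric and only one equilibrium is observed. A stationary equilibrium shows the reward at a single population distribution. We prove that one passage towards a stationary equilibrium shows it at all of them. For entropy-regularized games on a finite state space $\sX$, almost every analytic reward and almost every initial distribution, each convergent equilibrium determines the reward on the whole simplex, once reward shaping is normalized. We then find the statistical cost of this extrapolation in the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel. If the limit is a saddle, the local minimax uniform error from $n$ expert trajectories is
\[
\exp\bigl\{-(c_*+o(1))(\log n)^{1/|\sX|}\log\log n\bigr\}.
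\]
We express $c_*$ through the relaxation rates of the equilibrium and a Waldschmidt-type constant of its flow. A concave maximum causal entropy estimator attains this rate with trajectories of length $\lceil\log n\rceil$, and infinitely long trajectories do not improve it. For monotone games with patient agents, convergence to a saddle is automatic.
\end{abstract}

\noindent\textbf{Keywords}: Identifiability, inverse reinforcement learning, maximum causal entropy, mean-field games, minimax rates, reproducing kernel Hilbert spaces.

\section{Introduction}

In a mean-field game (MFG), the reward $r(x,a,\mu)$ of an agent depends on its state $x$, its action $a$, and the distribution $\mu$ of the population \cite{HMC,LL}. The dependence on $\mu$ carries the strategic content of the model. In traffic routing, it says how drivers respond to congestion. A toll or a road closure moves the population to distributions that have not been observed, so predicting its effect requires the reward at those distributions.

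Inverse reinforcement learning (IRL) for MFGs infers the reward from trajectories of agents in equilibrium \cite{Chen22,Chen23,AKSjmlr}. Anahtarci, Kariksiz and Saldi \cite{AKS} proposed to model it, including its dependence on $\mu$, in a reproducing kernel Hilbert space (RKHS), and used a Gaussian kernel in their experiment. They give gradient methods for matching the demonstrated behavior and leave the finite-sample theory open. The average-reward problem is treated in \cite{Alkir}. The kernel model raises a basic question. An equilibrium involves the reward only along its own flow $\mu_0,\mu_1,\ldots$, which typically approaches a single point geometrically fast. Can such data determine an element of an infinite-dimensional space of functions on the simplex, and if so, from how many trajectories?

The closest statistical work is that of Liao, Fang, Yang and Tarokh \cite{Liao}. For rewards that are linear in finitely many features, they characterize identification by rank conditions and obtain minimax rates of order $n^{-1/2}$. Parametric games with common noise are studied in \cite{Lambrecht}. For MFG systems of partial differential equations, analytic costs have been recovered by higher-order linearization \cite{LMZ,RSW}, which uses an infinite family of initial distributions. We use one initial distribution, which the learner does not choose, and there is no common noise.

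Outside game theory, Shumaylov et al.\ \cite{Shum} study the identification of analytic vector fields from one trajectory through sets of uniqueness. They emphasize chaotic systems, and also observe that a planar spiral is such a set. Boull\'e et al.\ \cite{Boulle} study identification from one experiment for finite dictionaries. In approximation theory, Coman and Poletsky \cite{CP} and Kadyrov and Lawrence \cite{KL} bound polynomials by their values on exponential curves with Diophantine exponents. Our extrapolation problem is related to theirs, but concerns a discrete orbit of a nonlinear system and a whole RKHS ball.

Our contribution has four parts. (i) Identification: a convergent equilibrium that satisfies a non-resonance condition, which we call regular, determines the normalized reward everywhere (Theorem~\ref{th:id}). (ii) Genericity: for almost every reward and initial distribution, every convergent equilibrium is regular, with no uniqueness or contraction assumption (Theorem~\ref{th:gen}). (iii) Extrapolation: we determine, with the sharp constant in the exponent, how large a function in the Gaussian RKHS can be when it is small along the flow (Theorem~\ref{th:ext}). (iv) Estimation: we obtain the local minimax rate and attain it by maximum causal entropy IRL (Theorem~\ref{th:main}). In particular, uniform accuracy $\varepsilon$ costs
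\[
n=\exp\Bigl\{\Theta\Bigl(\Bigl[\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Bigr]^{|\sX|}\Bigr)\Bigr\}
\]
trajectories.

The mechanism is the following. Near its limit, the flow is an analytic function of geometric sequences $\lambda_1^t,\ldots,\lambda_d^t$. Each Taylor coefficient of the reward, in these coordinates, appears in the data with its own frequency $\lambda^\alpha$. Distinct frequencies give identification, and the cost of separating them gives the rate. We finish with a three-route example in which all constants are explicit.

\section{Preliminaries}

Let $\sX$ and $\sA$ be finite, let $d\triangleq|\sX|-1\geq1$, and let $\beta\in(0,1)$. We identify the affine hull of $\PX$ isometrically with $\R^d$. A function of $\mu$ is \emph{analytic} if it is real-analytic near $\PX$. All rewards are analytic, and $r(\mu)$ denotes the table $r(\cdot,\cdot,\mu)\in\R^{\sX\times\sA}$. Functions of $x$ are also regarded as tables. We write $\osc$ for maximum minus minimum, $\|\cdot\|_\infty$ for the supremum over $\PX$, and
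\[
P_\mu V(x,a)\triangleq\sum_y p(y|x,a,\mu)V(y).
\]
The constants $c,C>0$ may change from line to line. The following is assumed throughout.

\begin{assumption}\label{as:p}
The transition probability $p$ is analytic and strictly positive. For each $\mu$, the differences $p(\cdot|x,a,\mu)-p(\cdot|x,a',\mu)$, taken over all $x,a,a'$, span the zero-sum vectors of $\R^\sX$. Initial distributions have full support.
\end{assumption}

As in \cite{Chen23,Liao}, the expert plays an entropy-regularized equilibrium.

\begin{definition}
A sequence $(\pi_t,\mu_t)_{t\geq0}$ of policies and distributions is a mean-field equilibrium (MFE) of $r$ if, for some bounded sequence $V_t\in\R^\sX$,
\begin{align}
\log\pi_t&=r(\mu_t)+\beta P_{\mu_t}V_{t+1}-V_t,\label{eq:bell}\\
\mu_{t+1}&=\sum_{x,a}\mu_t(x)\pi_t(a|x)p(\cdot|x,a,\mu_t).\label{eq:flow}
\end{align}
It is convergent if $\mu_t$ converges.
\end{definition}

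Since $\pi_t(\cdot|x)$ sums to one, \eqref{eq:bell} contains the soft Bellman equation
\[
V_t(x)=\log\sum_a\exp\{r(x,a,\mu_t)+\beta P_{\mu_t}V_{t+1}(x,a)\}.
\]
The Schauder--Tychonoff and Brouwer theorems give an MFE from every $\mu_0$ and a stationary MFE. Following \cite{AKS}, the data are $n$ independent trajectories with $x(0)\sim\mu_0$, $a(t)\sim\pi_t(\cdot|x(t))$ and $x(t+1)\sim p(\cdot|x(t),a(t),\mu_t)$. The learner knows $p$ and $\beta$.

Let $\cH$ be the RKHS of $k(\mu,\mu')=\exp(-|\mu-\mu'|^2/2\sigma^2)$ on $\R^d$. For any choice of origin, the functions $(\alpha!\sigma^{2|\alpha|})^{-1/2}\mu^\alpha k(\mu,0)$ form an orthonormal basis \cite{SHS}. Write $[q]$ for the sum of the moduli of the coefficients of a polynomial $q$. It follows that each $f\in\cH$ is entire, and that
\begin{equation}\label{eq:rkhs}
|f(z)|\leq\|f\|_\cH\,e^{|\operatorname{Im}z|^2/\sigma^2},\qquad
\|q\,k(\cdot,0)\|_\cH\leq C^j\sqrt{j!}\,[q]\quad\text{if }\deg q\leq j.
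\end{equation}
In particular, $\|f\|_\cH$ controls the $C^2$ norm of $f$ on $\PX$.

Behavior determines a reward only up to shaping, even for a single agent \cite{NHR,CCS}. To estimate the reward itself, we let its unknown part take values in a subspace of the following kind.

\begin{assumption}\label{as:E}
$\sE$ is a linear space of zero-sum tables that contains all zero-sum functions of $x$. For every $\mu$, the relation $P_\mu\phi\in\sE+\R$ holds only for constant $\phi$.
\end{assumption}

By Assumption~\ref{as:p}, the zero-sum functions of $x$ form such a space. This is the usual problem of recovering a coupling $F(x,\mu)$, up to an irrelevant function of $\mu$ alone. If the differences in Assumption~\ref{as:p} do not depend on $\mu$, a much larger space is allowed. Choose $d$ triples $(x,a,a')$ whose differences form a basis, and take all zero-sum tables $g$ with $g(x,a)=g(x,a')$ on those triples. This space has codimension $|\sX|$, the dimension of the shaping ambiguity. We use Assumption~\ref{as:E} through the next estimate.

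\begin{lemma}\label{le:inv}
If $D=g+\beta P_\mu\phi'-\phi$ with $g\in\sE$ and $\phi,\phi'\in\R^\sX$, then
\[
\osc\phi'\leq C|D|,\qquad |g|\leq C(|D|+\osc\phi).
\]
\end{lemma}

\begin{proof}
The distance from $\beta P_\mu\phi'$ to $\sE+\R$ is at most $|D|$. By Assumption~\ref{as:E} and compactness, it is at least $c\osc\phi'$. Hence $\osc g\leq C(|D|+\osc\phi)$, and $g$ has zero sum.
\end{proof}

\begin{remark}\label{re:nec}
Adding to $r$ a function that vanishes at every $\mu_t$ preserves the MFE. Thus a stationary demonstration cannot determine the dependence on $\mu$. No convergent demonstration can do so in a Sobolev or Mat\'ern RKHS, since these spaces contain bump functions supported away from the flow.
\end{remark}

\section{Identification from One Equilibrium}

This section describes the approach to a stationary MFE and derives the identification theorem from it. Let $v_t$ be the class of $V_t$ in $\R^\sX/\R\cong\R^d$. The equilibrium equations become
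\begin{equation}\label{eq:sys}
\mu_{t+1}=M(\mu_t,v_{t+1}),\qquad v_t=B(\mu_t,v_{t+1}),
\end{equation}
with $M$ and $B$ analytic. Conversely, a bounded solution of \eqref{eq:sys} gives an MFE, the additive constants in $V_t$ being recovered by a discounted sum. If $\mu_t$ converges, so does $v_t$, because the Bellman operator is a contraction.

Subscripts on $M$ and $B$ denote partial derivatives. The matrix $B_v$ is induced by $\beta$ times a stochastic matrix, so its spectral radius is at most $\beta$. The matrix $M_v$ is invertible at interior $\mu$, because for non-constant $\phi$
\[
\langle\phi,M_v\phi\rangle=\beta\sum_x\mu(x)\operatorname{Var}_{a\sim\pi(\cdot|x)}\bigl(P_\mu\phi(x,a)\bigr)>0.
\]

At a stationary solution $(\mu_*,v_*)$, define
\[
\mathcal L(z)\triangleq\begin{pmatrix}zI-M_\mu&-zM_v\\-B_\mu&I-zB_v\end{pmatrix},\qquad\chi(z)\triangleq\det\mathcal L(z).
\]
The \emph{modes} $\lambda_1,\ldots,\lambda_m$ are the roots of $\chi$ in the closed unit disc, with multiplicity. For a simple mode, let $e_j\in\C^d$ be the first block of a null vector of $\mathcal L(\lambda_j)$. It is nonzero because $I-\lambda_jB_v$ is invertible. For a multi-index $\gamma$ we write $\lambda^\gamma=\prod_j\lambda_j^{\gamma_j}$. For a time $t$ we write $\lambda^t=(\lambda_1^t,\ldots,\lambda_m^t)$, and we multiply vectors coordinatewise.

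\begin{definition}
A stationary MFE is non-resonant if its modes are simple, $0<|\lambda_j|<1$, every family of at most $d$ of the $e_j$ is linearly independent, and for some $c,C>0$
\begin{equation}\label{eq:dio}
|1-\lambda^\gamma|\geq c|\gamma|^{-C}\qquad\text{for all }\gamma\in\mathbb Z^m\setminus\{0\}.
\end{equation}
It is a saddle if $\chi$ has no root on the unit circle and the linearization of \eqref{eq:sys} has exactly one bounded solution for each initial value $\delta\mu_0$.
\end{definition}

The saddle property is the standard condition for local determinacy \cite{BK}. Suppose that $\chi$ has no root on the unit circle. By the Weierstrass form of a regular pencil \cite{Gant}, real linear changes of the unknowns and the equations turn the linearized system into
\begin{equation}\label{eq:wei}
u_{t+1}=Su_t,\qquad u'_t=S'u'_{t+1}.
\end{equation}
Here $S$ and $S'$ have spectral radius less than one, and the eigenvalues of $S$ are the modes. With $u_0$ prescribed, geometric series solve the inhomogeneous system uniquely, both in $\ell^2$ and among sequences tending to zero. At a saddle, therefore, $m=d$, the $e_j$ form a basis if the modes are simple, and the linearized system with $\delta\mu_0=0$ defines an isomorphism of $\ell^2$.

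\begin{lemma}\label{le:nf}
Let $(\mu_*,v_*)$ be non-resonant, and let $\Xi$ be the real space of all $\xi\in\C^m$ with $\xi_i=\bar\xi_j$ whenever $\lambda_i=\bar\lambda_j$. There is a holomorphic germ $\Theta=(\Theta_1,\Theta_2)$ at $0\in\C^m$, real on $\Xi$, such that $\Theta(0)=(\mu_*,v_*)$ and $\partial_j\Theta_1(0)$ is a nonzero multiple of $e_j$. For small $\xi\in\Xi$, the sequence $\Theta(\lambda^t\xi)$ solves \eqref{eq:sys}. Every solution converging to $(\mu_*,v_*)$ equals $\Theta(\lambda^t\xi)$ for some $\xi\in\Xi$ and all large $t$.
\end{lemma}

\begin{proof}
We follow Irwin's construction of stable manifolds \cite{Irwin}. In the coordinates of \eqref{eq:wei}, apply the analytic implicit function theorem in the space of sequences tending to zero. For each small $u_0$, it gives exactly one small solution of \eqref{eq:sys}, analytic in $u_0$. A shift of a small solution is again one. Hence these solutions satisfy $u'_t=h(u_t)$ and $u_{t+1}=\Gamma(u_t)$, where $h$ and $\Gamma$ are analytic, $Dh(0)=0$ and $D\Gamma(0)=S$.

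We have $0<|\lambda_j|<1$, and \eqref{eq:dio} excludes $\lambda_j=\lambda^\alpha$ for $|\alpha|\geq2$. Under these conditions, Poincar\'e's theorem \cite{Arnold} conjugates $\Gamma$ to $S$ by a unique biholomorphic germ tangent to the identity. Uniqueness makes this germ real. Diagonalizing $S$ gives $\Theta$.
\end{proof}

\begin{definition}
An MFE is regular if it converges to a non-resonant stationary MFE and at least $d$ coordinates of its vector $\xi$ are nonzero.
\end{definition}

For a regular MFE, discard the modes with $\xi_j=0$ and set $\Psi(u)\triangleq\Theta_1(u\xi)$. Then, for some $t_0$,
\begin{equation}\label{eq:psi}
\mu_t=\Psi(\lambda^t)\quad(t\geq t_0),\qquad\operatorname{rank}D\Psi(0)=d.
\end{equation}
If the limit is a saddle, no mode is discarded and $\Psi$ is locally biholomorphic. We can now state the identification result.

\begin{theorem}\label{th:id}
Let $(\pi_t,\mu_t)$ be a regular MFE of $r$, and suppose that it is also an MFE of $r'$.
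\begin{enumerate}
\item[(i)] An analytic function that vanishes at $\mu_t$ for all large $t$ vanishes on $\PX$.
\item[(ii)] If $r'-r$ takes values in $\sE$, then $r'=r$ on $\PX$.
\item[(iii)] Suppose that the limit is a saddle, and let $r'-r$ be unrestricted. For every initial distribution near $\mu_*$, the MFE of $r$ given by Lemma~\ref{le:nf} is also an MFE of $r'$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho_\alpha\triangleq\lambda^\alpha$. We first show that a holomorphic germ $h(u)=\sum h_\alpha u^\alpha$ that vanishes at $\lambda^t$ for all large $t$ is zero. For large $t$ and $|z|<1$,
\begin{equation}\label{eq:gf}
\sum_{i\geq0}h(\lambda^{t+i})z^i=\sum_\alpha\frac{h_\alpha\rho_\alpha^t}{1-\rho_\alpha z}.
\end{equation}
The numerators are absolutely summable, and the $\rho_\alpha$ are nonzero, distinct and tend to zero. The right side is thus meromorphic on $\C$, with a pole at $1/\rho_\alpha$ whenever $h_\alpha\neq0$. Since the left side vanishes, $h=0$.

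If $f$ is as in (i), we obtain $f\circ\Psi=0$. By \eqref{eq:psi}, $f$ vanishes near $\mu_*$, and hence on $\PX$.

Let $g=r'-r$, and let $\phi_t$ be the difference of the two value sequences. By \eqref{eq:bell},
\begin{equation}\label{eq:shape}
g(\mu_t)+\beta P_{\mu_t}\phi_{t+1}-\phi_t=0.
\end{equation}
In case (ii), Lemma~\ref{le:inv} shows that $\phi_t$ is constant and $g(\mu_t)=0$ for $t\geq1$. Now apply (i).

For (iii), fix an action $a_0$ and let $P^0(u)$ be its transition matrix at $\Theta_1(u)$. On a small polydisc, $\beta\|P^0(u)\|_{\infty\to\infty}$ is bounded by a number less than one. Thus
\[
\Phi(u)\triangleq\sum_{i\geq0}\beta^iP^0(u)\cdots P^0(\lambda^{i-1}u)\,g\bigl(\cdot,a_0,\Theta_1(\lambda^iu)\bigr)
\]
is holomorphic there. Iterating \eqref{eq:shape} at $a_0$ gives $\phi_t=\Phi(\lambda^t\xi)$ for large $t$. Hence
\[
g(\Theta_1(u))+\beta P_{\Theta_1(u)}\Phi(\lambda u)-\Phi(u)
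\]
vanishes at $u=\lambda^t\xi$ for large $t$. All $\xi_j$ are nonzero, so it vanishes identically. For small $\xi'\in\Xi$, adding $\Phi(\lambda^t\xi')$ to the values of the equilibrium $\Theta(\lambda^t\xi')$ therefore verifies \eqref{eq:bell} for $r'$, with the same policies. The points $\Theta_1(\xi')$ fill a neighborhood of $\mu_*$.
\end{proof}

\section{Genericity of Regular Equilibria}

We now show that regularity is typical, in the sense of prevalence \cite{HSY}. Let
\[
\mathcal Q\triangleq\{q\,k(\cdot,0):\deg q\leq4d+1\}\subset\cH.
\]
By Hermite interpolation, the values and gradients of an element of $\mathcal Q$ can be prescribed at any $2d+1$ distinct points. We call the game \emph{separated} if $p$ does not depend on $\mu$ and the reward has the form $\ell(x,a)+F(x,\mu)$. We begin with the linearized problem.

\begin{lemma}\label{le:mat}
Fix an invertible $M_v$ and a matrix $B_v$ of spectral radius less than one, and regard $(A,A')=(M_\mu,B_\mu)$ as free real matrices.
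\begin{enumerate}
\item[(a)] Non-resonance holds for almost every $(A,A')$.
\item[(b)] For every invertible $A$ and almost every $A'$, the saddle property implies non-resonance.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G(z)\triangleq zM_v(I-zB_v)^{-1}$, which is invertible for $0<|z|\leq1$. In the closed disc,
\[
\chi(z)=\det(I-zB_v)\det\bigl(zI-A-G(z)A'\bigr).
\]
We may assume that $A$ is invertible, so that $\chi(0)\neq0$.

\emph{Simplicity.} Fix $A$ and write $\chi=\chi_0(z)\chi_1(z,A')$, where $\chi_0$ collects the irreducible factors that do not involve $A'$. For no $z$ in the closed disc does $\chi(z)$ vanish identically in $A'$, so $\chi_0$ has no root there. Since $\chi$ has degree at most one in each entry of $A'$, the polynomial $\chi_1$ is square-free. Its discriminant in $z$ is then a nonzero polynomial in $A'$. The modes are thus simple for almost every $A'$.

\emph{The Diophantine condition.} Simple modes continue analytically in $(A,A')$, and locally the other roots stay outside the closed disc. Let $\zeta_j$ be a left null vector of $\mathcal L(\lambda_j)$. The differential of $\lambda_j$ is a nonzero multiple of
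\[
(\delta A,\delta A')\longmapsto\zeta_j\begin{pmatrix}\delta A\\ \delta A'\end{pmatrix}e_j.
\]
In case (a), these functionals are linearly independent over $\C$, because $e_j\neq0$ and eigenvectors $\zeta_j$ of a regular pencil for distinct eigenvalues are independent. In case (b) we have $\delta A=0$. They are still independent, because the $e_j$ form a basis and $\zeta_j=(\zeta'_j,\zeta'_jG(\lambda_j))$ has a nonzero second block. So the map to the real modes and one mode of each conjugate pair is a submersion, and preimages of null sets are null.

In the target space, $|\lambda_j|=1$ defines a null set. Fix $\gamma\neq0$. Either $\log|\lambda^\gamma|$ is a nonzero integer linear form in the independent log-moduli, or $\arg\lambda^\gamma$ is a nonzero integer linear form in the arguments of the conjugate pairs. In both cases $\{|1-\lambda^\gamma|<\varepsilon\}$ has measure $O(\varepsilon)$ locally, uniformly in $\gamma$. The Borel--Cantelli lemma with $\varepsilon=|\gamma|^{-m-1}$ gives \eqref{eq:dio} almost everywhere. This proves (b).

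\emph{General position.} Suppose that $e_1,\ldots,e_j$, with $2\leq j\leq d$, form a minimal dependent family for distinct modes. Scale them so that $\sum_ie_i=0$. Up to a common scaling of the vectors, the data $(\lambda_i,e_i)_{i\leq j}$ have $j+(j-1)d-1<jd$ complex parameters. They impose $jd$ affine equations
\[
Ae_i+G(\lambda_i)A'e_i=\lambda_ie_i\qquad(i\leq j)
\]
on $(A,A')$, and these equations are independent. Indeed, the first $j-1$ determine the free vectors $Ae_1,\ldots,Ae_{j-1}$. The sum of all $j$ does not involve $A$, and it contains the free vector $A'e_1$ with the invertible coefficient
\[
G(\lambda_1)-G(\lambda_j)=(\lambda_1-\lambda_j)M_v(I-\lambda_1B_v)^{-1}(I-\lambda_jB_v)^{-1}.
\]
By counting dimensions, the exceptional complex pairs $(A,A')$ lie in a proper algebraic subset. Its real points form a null set.
\end{proof}

The next theorem transfers this to the nonlinear game, which may have many equilibria.

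\begin{theorem}\label{th:gen}
Let $r_0$ be any analytic reward.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every $g\in\mathcal Q^{\sX\times\sA}$ and almost every $\mu_0$, every convergent MFE of $r_0+g$ from $\mu_0$ is regular.
\item[(b)] Suppose that the game with reward $r_0$ is separated and that the state transition matrix of every policy is invertible. For almost every $g\in\mathcal Q^\sX$ and almost every $\mu_0$, every MFE of $r_0+g$ from $\mu_0$ that converges to a saddle is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
All distributions below are interior. Adding a function of $x$ to the table $r(\mu)$ translates $B$ and leaves $M$ unchanged. Adding $\beta P_\mu\phi$ has the same effect on $M$ as adding $\phi$ to $v$. Hence $(M,B)$ is a submersion as a function of the table.

\emph{Step 1: stationary equilibria.} Consider the triples $(y,\mu,v)$ such that $(\mu,v)$ is stationary when $g(\mu)=y$. The $2d$ defining equations have independent differentials, since $M_v$ is invertible and functions of $x$ move only $B$. These triples therefore form a manifold of the same dimension as the space of values $y$. The corresponding triples $(g,\mu,v)$ form an affine bundle $\Sigma$ over it, of the same dimension as the space of all $g$.

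On each fiber, $M_v$ and $B_v$ are fixed. In case (a), $(M_\mu,B_\mu)$ is a surjective affine function on the fiber. In case (b), $M_\mu$ is fixed and invertible, and $B_\mu$ is a surjective affine function. By Lemma~\ref{le:mat} and Fubini's theorem, non-resonance fails only on a null subset of $\Sigma$, where in case (b) we consider saddles only. A smooth map between manifolds of equal dimension preserves null sets. Thus, for almost every $g$, all stationary MFEs in question are non-resonant. They are isolated because $\chi(1)\neq0$, so there are countably many.

\emph{Step 2: for almost every $g$, all fibers of all maps $M(\cdot,v)$ are countable.} In case (b) these maps are injective. In case (a), put $N=2d+1$ and consider the conditions
\[
M(\mu^i,v)=\mu',\qquad\det M_\mu(\mu^i,v)=0\qquad(i=1,\ldots,N)
\]
on $g$, $v$, $\mu'$ and distinct points $\mu^1,\ldots,\mu^N$. The map $g\mapsto(M(\mu^i,v),M_\mu(\mu^i,v))_{i\leq N}$ is a submersion. Stratifying matrices by rank, we see that the conditions define finitely many submanifolds of codimension at least $Nd+N$. There are only $Nd+2d$ variables besides $g$, so for almost every $g$ there is no solution. Each fiber then has at most $2d$ critical points, and its other points are isolated.

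\emph{Step 3: initial distributions.} Fix $g$ as in Steps 1 and 2. Call a set \emph{thin} if it is covered by countably many analytic images of manifolds of dimension less than $d$. By Lemma~\ref{le:nf}, there is one thin set in $(\mu,v)$-space that is eventually entered by every non-regular MFE under consideration.

The predecessors of a thin set under \eqref{eq:sys} form a thin set. To see this, let $(\iota_1,\iota_2)$ be an analytic map on a manifold $Y$ of dimension less than $d$. The analytic set
\[
\{(y,\mu):M(\mu,\iota_2(y))=\iota_1(y)\}
\]
is a countable union of analytic submanifolds \cite{BM}. Each projects to $Y$ with countable fibers, so by the rank theorem it has dimension less than $d$. The predecessors are the images of these submanifolds under $(y,\mu)\mapsto(\mu,B(\mu,\iota_2(y)))$.

By induction, the initial distributions of the non-regular equilibria form a thin subset of $\R^d$, and such a set is null.
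\end{proof}

The invertibility in (b) holds, for example, if $p(x|x,a)>1/2$ for all $x,a$. For monotone games with patient agents, the remaining hypotheses hold automatically. The proof is the duality argument of Lasry and Lions \cite{LL}, as used in the study of long-time behavior \cite{CaPo}.

\begin{proposition}\label{pr:mon}
Let the game be separated, with $\langle F(\cdot,\mu)-F(\cdot,\mu'),\mu-\mu'\rangle\leq0$ for all $\mu,\mu'$. There is $\beta_0<1$, depending only on $p$ and a bound for $\|r\|_\infty$, such that for $\beta\geq\beta_0$ all MFEs converge to the same saddle.
\end{proposition}

\begin{proof}
Take $\beta\geq1/2$. Since $\osc V_t\leq2\|r\|_\infty+(1-\min p)\osc V_{t+1}$, equilibrium policies are bounded below uniformly in $\beta$. Let $\delta$ denote the difference between an MFE and a fixed stationary MFE, and put $b_t=\langle\delta V_t,\delta\mu_t\rangle$. Pair the difference of the equations \eqref{eq:bell} with the difference of the state-action distributions. The left side is a sum of two averaged relative entropies, so monotonicity and Pinsker's inequality give
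\begin{equation}\label{eq:LL}
c|\delta\pi_t|^2\leq\beta b_{t+1}-b_t.
\end{equation}
Comparing actions in \eqref{eq:bell} and using Assumption~\ref{as:p}, we also have
\[
\osc\delta V_{t+1}\leq C|\delta\pi_t|,\qquad
\|\delta\mu_{t+1}\|_1\leq(1-\min p)\|\delta\mu_t\|_1+C|\delta\pi_t|.
\]
Summing \eqref{eq:LL} therefore yields
\[
c\sum_{t<T}|\delta\pi_t|^2\leq b_T-b_0+(1-\beta)\sum_{t<T}|b_{t+1}|
\leq b_T-b_0+C(1-\beta)\Bigl(|\delta\mu_0|^2+\sum_{t<T}|\delta\pi_t|^2\Bigr).
\]
For $\beta$ near one, $\delta\pi_t$ is square-summable, and the MFE converges.

The same inequalities hold for bounded solutions of the linearized system, where the pairing produces $\sum\mu_*(x)\delta\pi_t(a|x)^2/\pi_*(a|x)$. They remain valid when $B_\mu=D_\mu F$ is multiplied by $\tau\in[0,1]$. Bounded solutions thus tend to zero, and $\chi$ has no root on the unit circle for any $\tau$. At $\tau=0$ there are $d$ modes, namely the eigenvalues of $M_\mu$. By the argument principle there are $d$ at $\tau=1$, so the bounded solutions form a space of dimension $d$. If $\delta\mu_0=0$, summing \eqref{eq:LL} with weights $\beta^t$ shows that the solution is zero. This is the saddle property.
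\end{proof}

\section{Extrapolation from the Flow in the Gaussian RKHS}

For the rest of the analysis, fix a regular MFE whose limit is a saddle, and place the origin at $\mu_*$. Put
\[
\omega_j\triangleq-\log|\lambda_j|,\qquad
\Omega\triangleq\frac{d}{(d+1)!\,\omega_1\cdots\omega_d},
\]
so that $|\rho_\alpha|=e^{-\omega\cdot\alpha}$. For $f$ holomorphic near the origin, write $f\circ\Psi=\sum_\alpha c_\alpha(f)u^\alpha$ and define
\[
\ord f\triangleq\min\{\omega\cdot\alpha:c_\alpha(f)\neq0\},\qquad
\kappa\triangleq\sup_{q}\frac{\ord q}{\deg q},
\]
where $q$ ranges over non-constant complex polynomials. By \eqref{eq:gf}, $\ord q$ is the exponential decay rate of $q(\mu_t)$. Thus $\kappa$ measures how closely algebraic hypersurfaces can follow the flow. A nonzero polynomial vanishes at a point to order at most its degree, so $\kappa\leq\omega_{\max}$. Linear forms with $q\circ\Psi=u_j+O(|u|^2)$ give
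\begin{equation}\label{eq:kappa}
\min(\omega_{\max},2\omega_{\min})\leq\kappa\leq\omega_{\max}.
\end{equation}
For $d=2$, $\kappa$ is the invariant $\widehat\mu$ of the valuation $\ord$ studied by Dumnicki et al.\ \cite{DHKRS}. Its values outside a known range are the subject of a Nagata-type conjecture, so we do not seek a closed formula.

Write $|f|_R\triangleq\sup\{|f(z)|:z\in\C^d,\ |z|\leq R\}$. By Cauchy's estimates, after increasing $t_0$,
\begin{equation}\label{eq:cauchy}
|c_\alpha(f)|\leq e^{C\omega\cdot\alpha}|f|_1,\qquad
f(\mu_t)=\sum_\alpha c_\alpha(f)\rho_\alpha^t\quad(t\geq t_0),
\end{equation}
for every $f$ holomorphic near the closed unit ball.

We need a version for the valuation $\ord$ of the Schwarz lemmas of Waldschmidt and Moreau \cite{Wal,Mor}. Its proof uses the approximation method of Demailly \cite{Dem}.

\begin{lemma}\label{le:schwarz}
For every $\eta\in(0,1)$ there is $C$ such that, for all $R\geq8$, $s>0$ and entire $f$ with $\ord f\geq s$,
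\[
|f|_2\leq\bigl(CR^{-(1-\eta)/\kappa}\bigr)^s|f|_R.
\]
\end{lemma}

\begin{proof}
Choose an integer $j\geq1$ such that $b\triangleq\kappa j+\sum_i\omega_i+1$ satisfies $(j+1)/b\geq(1-\eta)/\kappa$. Assume $|f|_R=1$, and fix $|z_0|\leq2$ with $f(z_0)\neq0$.

We use the Ohsawa--Takegoshi theorem \cite{OT} for one point. If $\varphi$ is plurisubharmonic on the unit ball and finite at a point $z$, there is a holomorphic $G$ with $|G(z)|^2=e^{\varphi(z)}$ and $\int|G|^2e^{-\varphi}\leq C_d$. After scaling, this gives $G$ on $\{|z|<R\}$ with
\[
|G(z_0)|=|f(z_0)|^{b/s},\qquad\int_{|z|<R}|G|^2|f|^{-2b/s}\leq C_dR^{2d}.
\]
Since $|f|\leq1$, the mean value inequality yields $|G|_{R/2}\leq C$.

On the polydisc $\{|u_i|<e^{-\omega_it}\}$ we have $|f\circ\Psi|=O(e^{-st})$ as $t\to\infty$. The integral of $|G\circ\Psi|^2$ over it is therefore $O(e^{-2bt})$. By orthogonality of monomials, the same integral is at least a positive multiple of $|c_\alpha(G)|^2e^{-2t(\omega\cdot\alpha+\sum_i\omega_i)}$. Hence $\ord G\geq b-\sum_i\omega_i>\kappa j$.

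Let $G_j$ be the Taylor polynomial of $G$ of degree $j$. Then $|G-G_j|_2\leq C_jR^{-j-1}$. By the definition of $\kappa$, the linear map $q\mapsto(c_\alpha(q))_{\omega\cdot\alpha\leq\kappa j}$ is injective on polynomials of degree at most $j$. It takes the same value on $G_j$ and on $G_j-G$. So \eqref{eq:cauchy} gives $|G_j|_2\leq C_jR^{-j-1}$. We conclude that $|f(z_0)|^{b/s}\leq C_jR^{-j-1}$, which proves the lemma.
\end{proof}

The following theorem is the analytic core of the paper. Its two parts have matching constants.

\begin{theorem}\label{th:ext}
Fix $\eta\in(0,1)$ and a ball $U\subset\PX$. The following hold for all large $s$.
\begin{enumerate}
\item[(i)] If $\|f\|_\cH\leq1$ and $|f(\mu_t)|\leq e^{-(1+\eta)\Omega s^{d+1}}$ for $1\leq t\leq s^{d+1/2}$, then
\[
\|f\|_\infty\leq\exp\Bigl\{-(1-\eta)\frac{s\log s}{2\kappa}\Bigr\}.
\]
\item[(ii)] There are $f_s\in\cH$ with $\|f_s\|_\cH\to0$ and $f_s(\mu_t)=0$ for $t\leq\sqrt s$, such that
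\[
\sum_{t\geq0}|f_s(\mu_t)|\leq e^{-(1-\eta)\Omega s^{d+1}},\qquad
\sup_U|f_s|\geq\exp\Bigl\{-(1+\eta)\frac{s\log s}{2\kappa}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Common estimates.} Set
\[
s'=s+s^{3/4},\qquad L=\lceil s^{d-1/4}\rceil,\qquad J=\lceil s^{4/3}\rceil,\qquad H=s^{d+1/2}.
\]
These scales satisfy $L(s'-s)\geq H$, $Ls=o(s^{d+1})$, $J\log J=o(H)$ and $s^{d+1}=o(LJ)$. There are $O(s^d)$ multi-indices with $\omega\cdot\gamma\leq s'$. Comparison with an integral gives
\begin{equation}\label{eq:count}
\sum_{\omega\cdot\gamma\leq s}\omega\cdot\gamma=(\Omega+o(1))s^{d+1},
\end{equation}
and the sum over $\omega\cdot\gamma\leq s'$ has the same asymptotics.

Let $I$ be a set of multi-indices with $\omega\cdot\gamma\leq s'$, and let
\[
\Lambda_\gamma(z)=\prod_{\gamma'\in I\setminus\{\gamma\}}\frac{z-\rho_{\gamma'}}{\rho_\gamma-\rho_{\gamma'}}\qquad(\gamma\in I)
\]
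be its Lagrange polynomials. By \eqref{eq:dio}, $|\rho_\gamma-\rho_{\gamma'}|\geq s^{-C}|\rho_{\gamma'}|$. Consequently,
\begin{equation}\label{eq:lag}
[\Lambda_\gamma]\leq e^{(\Omega+o(1))s^{d+1}},\qquad
|\Lambda_\gamma(z)|\leq e^{O(s^d\log s)}\quad\text{for }|z|\leq e^{-s'}.
\end{equation}
By \eqref{eq:cauchy}, $\sum_{\omega\cdot\alpha>s'}|c_\alpha(f)||\rho_\alpha|^L\leq Ce^{-(L-C)s'}|f|_1$. Thus, for $\gamma\in I$ with $\omega\cdot\gamma\leq s$,
\begin{equation}\label{eq:tail}
\Bigl|\sum_{\omega\cdot\alpha>s'}c_\alpha(f)(\rho_\alpha/\rho_\gamma)^L\Lambda_\gamma(\rho_\alpha)\Bigr|\leq e^{-2H/3}|f|_1.
\end{equation}

Finally, let numbers $|b_\gamma|\leq e^{-H/2}$ be given for $\omega\cdot\gamma\leq s$. Put $h=\sum b_\gamma(\Psi^{-1})^\gamma$, and let $h_J$ be its Taylor polynomial of degree $J$. The coordinates of $\Psi^{-1}$ are bounded by one on a fixed polydisc, so Cauchy's estimates give
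\begin{equation}\label{eq:trunc}
[h_J]\leq e^{-H/3},\qquad|h(z)-h_J(z)|\leq(C|z|)^J\quad\text{for }|z|\leq c.
\end{equation}

\emph{Proof of (i).} Take $I=\{\gamma:\omega\cdot\gamma\leq s'\}$. For $\omega\cdot\gamma\leq s$, we isolate one frequency by an annihilating filter, as in Prony's method. Write $(z/\rho_\gamma)^L\Lambda_\gamma(z)=\sum_tw_tz^t$. Only times $L\leq t\leq Cs^d$ occur, and $\sum|w_t|\leq e^{(\Omega+o(1))s^{d+1}}$ by \eqref{eq:lag}. By \eqref{eq:cauchy},
\[
\sum_tw_tf(\mu_t)=c_\gamma(f)+\sum_{\omega\cdot\alpha>s'}c_\alpha(f)(\rho_\alpha/\rho_\gamma)^L\Lambda_\gamma(\rho_\alpha).
\]
The hypothesis, \eqref{eq:rkhs} and \eqref{eq:tail} give $|c_\gamma(f)|\leq e^{-H/2}$.

Form $h_J$ with $b_\gamma=c_\gamma(f)$. Since $J\omega_{\min}>s$, we have $\ord(f-h_J)\geq s$. Moreover, $|h_J|_{\sqrt s}\leq e^{-H/4}$ by \eqref{eq:trunc}, and $|f|_{\sqrt s}\leq e^{s/\sigma^2}$ by \eqref{eq:rkhs}. Lemma~\ref{le:schwarz}, with $R=\sqrt s$ and $\eta/2$, yields
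\[
|f|_2\leq\exp\Bigl\{-(1-\eta/2)\frac{s\log s}{2\kappa}+O(s)\Bigr\}+e^{-H/4}.
\]
The simplex lies in $\{|z|\leq2\}$, so (i) follows.

\emph{Proof of (ii).} Choose a polynomial $q_0$ with $[q_0]=1$ and $\ord q_0\geq\kappa\deg q_0/(1+\eta/2)$. Let $q$ be its least power with $\ord q>s'$. Then $|q|_1\leq1$ and $\deg q\leq(1+\eta/2+o(1))s/\kappa$. We subtract from $q$ a very small function that nearly cancels it along the flow from time $L$ onward.

Take $I=\{\gamma:0<\omega\cdot\gamma\leq s\}$ and $b_0=0$, and for $\gamma\in I$ put
\[
b_\gamma=\sum_\alpha c_\alpha(q)(\rho_\alpha/\rho_\gamma)^L\Lambda_\gamma(\rho_\alpha).
\]
By \eqref{eq:tail}, $|b_\gamma|\leq e^{-H/2}$. The corresponding function $h$ satisfies, for $i\geq0$,
\[
(q-h)(\mu_{L+i})=\sum_\alpha c_\alpha(q)\rho_\alpha^L\Bigl(\rho_\alpha^i-\sum_{\gamma\in I}\Lambda_\gamma(\rho_\alpha)\rho_\gamma^i\Bigr).
\]
Fix $\tau$ with $\max_j|\lambda_j|<\tau<1$, and let $W(z)=\prod_{\gamma\in I}(z-\rho_\gamma)$. By Hermite's formula for the interpolation error, the expression in parentheses equals
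\[
\frac1{2\pi\sqrt{-1}}\oint_{|z|=\tau}\frac{W(\rho_\alpha)\,z^i}{W(z)(z-\rho_\alpha)}\,dz.
\]
Here $|W(z)|\geq e^{-O(s^d)}$, and $|W(\rho_\alpha)|\leq\prod_{\gamma\in I}2|\rho_\gamma|$ whenever $c_\alpha(q)\neq0$. By \eqref{eq:count}, the integral is at most $\tau^ie^{-(\Omega+o(1))s^{d+1}}$, uniformly in $i$ and $\alpha$. Also, \eqref{eq:trunc} gives $\sum_{t\geq L}|(h-h_J)(\mu_t)|\leq e^{-cLJ}$. Therefore,
\begin{equation}\label{eq:small}
\sum_{t\geq L}|(q-h_J)(\mu_t)|\leq e^{-(\Omega+o(1))s^{d+1}}.
\end{equation}

To handle earlier times, choose a polynomial $Z$ with $[Z]=1$ that vanishes at $\mu_0,\ldots,\mu_{L-1}$. By counting coefficients, we may take $\deg Z=O(L^{1/d})=o(s)$. Define
\[
\tilde f=Z\,(q-h_J)\,k(\cdot,0).
\]
This function vanishes at $\mu_t$ for $t<L$. It obeys the bound \eqref{eq:small}, since $|Z(\mu_t)|\leq1$ for $t\geq L$. By \eqref{eq:rkhs} and \eqref{eq:trunc}, the term containing $h_J$ has norm at most $e^{-H/4}$ in the complexification of $\cH$. Hence
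\[
\|\tilde f\|_\cH\leq\exp\Bigl\{(1+\eta/2+o(1))\frac{s\log s}{2\kappa}\Bigr\}.
\]

The Mahler measure of a polynomial $Y$ is multiplicative and lies between $2^{-d\deg Y}[Y]$ and $[Y]$ \cite{Mahler}. Thus $[Zq]\geq e^{-O(s)}$. Bernstein's bound on the growth of a polynomial off an interval, applied to each variable on a cube inside $U$, gives $\sup_U|Y|\geq e^{-C\deg Y}[Y]$. So $\sup_U|\tilde f|\geq e^{-O(s)}$. Take the real or the imaginary part of $\tilde f$, whichever has the larger supremum on $U$, and multiply it by $\exp\{-(1+3\eta/4)s\log s/(2\kappa)\}$. The result is the required $f_s$.
\end{proof}

\section{Maximum Causal Entropy Estimator and the Minimax Rate}

We now turn to sampled data. Let $\cH_\sE$ be the space of $\sE$-valued functions with coordinates in $\cH$, with the product Hilbert norm. Given a known analytic $r_0$ and a radius $K$, the reward class is
\[
\mathcal B\triangleq\{r_0+g:g\in\cH_\sE,\ \|g\|\leq K\}.
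\]
Value functions of these rewards are bounded by $K'\triangleq(\sup_{r\in\mathcal B}\|r\|_\infty+\log|\sA|)/(1-\beta)$.

Let $T=\lceil\log n\rceil$, and let $\hat\mu_t$ and $\hat\nu_t$ be the empirical state and state-action distributions at time $t$. For $\theta=(r,w)\in\mathcal B\times[-K',K']^\sX$, let $V_t^\theta$ and $\pi_t^\theta$ solve \eqref{eq:bell} for $t<T$, with $\hat\mu_t$ in place of $\mu_t$ and $V_T^\theta=w$. Define
\[
\V(\theta)\triangleq\sum_{t<T}\beta^t\langle\hat\nu_t,r(\hat\mu_t)\rangle+\beta^T\langle\hat\mu_T,w\rangle-\langle\hat\mu_0,V_0^\theta\rangle.
\]
Up to a constant, $-\V$ is a maximum causal entropy dual function \cite{ZBD,AKS}. It has one RKHS multiplier shared by all times and a multiplier $w$ for the terminal distribution. The function $\V$ is concave, since log-sum-exp is convex and increasing. Projecting $r-r_0$ onto the span of the sections $k(\cdot,\hat\mu_t)$ leaves $\V$ unchanged and does not increase the norm. The following program is therefore finite-dimensional and maximizes $\V$ over the whole parameter set.

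\begin{algorithm}[H]
\caption{Maximum Causal Entropy IRL from One Flow}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ trajectories observed up to time $T=\lceil\log n\rceil$
\STATE Compute $\hat\mu_t$ and $\hat\nu_t$
\STATE Maximize $\V(r,w)$ over $w\in[-K',K']^\sX$ and $r=r_0+\sum_{t<T}y_tk(\cdot,\hat\mu_t)\in\mathcal B$, $y_t\in\sE$
\STATE \textbf{Return:} the reward $\hat r$ of a maximizer $\hat\theta$
\end{algorithmic}
\end{algorithm}

Suppose that $\tilde\mu_t$ and $\tilde\nu_t$ are generated from $\hat\mu_0$ by some policy and the transitions $p(\cdot|\cdot,\cdot,\hat\mu_t)$. Telescoping \eqref{eq:bell} gives
\begin{equation}\label{eq:tel}
\sum_{t<T}\beta^t\langle\tilde\nu_t,\log\pi_t^\theta\rangle
=\sum_{t<T}\beta^t\langle\tilde\nu_t,r(\hat\mu_t)\rangle+\beta^T\langle\tilde\mu_T,w\rangle-\langle\hat\mu_0,V_0^\theta\rangle.
\end{equation}

\begin{remark}
By \eqref{eq:tel}, $\V$ equals the discounted log-likelihood when the data are exact. The identity also holds for time-indexed rewards. A likelihood formulation is thus available in the non-stationary setting, contrary to the conclusion drawn in \cite[Section~6]{AKS}.
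\end{remark}

For the lower bound, we must turn a reward perturbation that is small along the flow into a nearby exact equilibrium. The next result does so without any non-degeneracy assumption on the early part of the flow.

\begin{proposition}\label{pr:pert}
Let $(\pi_t,\mu_t)$ be a regular MFE of $r$ whose limit is a saddle. There are $t_1$, $c$ and $C$ with the following property. Suppose that $g\in\cH_\sE$ vanishes at $\mu_t$ for $t<t_1$, that $\|g\|\leq c$, and that $\varepsilon\triangleq(\sum_t|g(\mu_t)|^2)^{1/2}\leq c$. Then there is $g'\in\cH_\sE$ with $\|g'\|\leq C\varepsilon$ such that $r+g+g'$ has an MFE $(\pi'_t,\mu'_t)$ from $\mu_0$ with
\[
\sum_{t\geq0}\bigl(|\mu'_t-\mu_t|^2+|\pi'_t-\pi_t|^2\bigr)\leq C\varepsilon^2.
\]
\end{proposition}

\begin{proof}
Linearize \eqref{eq:sys} along the MFE for $t\geq t_1$, with $\delta\mu_{t_1}=0$. As $t_1\to\infty$, this operator tends in norm to the one at the saddle. It is therefore invertible on $\ell^2$ for large $t_1$. Since $\Psi$ is injective, we may also arrange that $\mu_{t_1}$ differs from $\mu_*$ and from every other $\mu_t$.

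Choose a polynomial $q$ that equals one at $\mu_{t_1}$ and vanishes at $\mu_*,\mu_0,\ldots,\mu_{t_1-1}$. Put
\[
\varphi(\mu)=q(\mu)\bigl(1-|\mu-\mu_{t_1}|^2/4\bigr)^jk(\mu,\mu_{t_1}).
\]
Then $\varphi\in\cH$, and $\sum_{t>t_1}\varphi(\mu_t)^2\to0$ as $j\to\infty$ by dominated convergence.

We seek $g'=\varphi\,y$, where $y$ is a zero-sum function of $x$. Keep $(\mu_t,v_t)$ unchanged for $t\leq t_1$. The equations for $t<t_1$ then still hold. The remaining equations define a $C^1$ map into $\ell^2$, whose unknowns are $y$ and $(\delta\mu_t,\delta v_t)_{t>t_1}\in\ell^2$. Its value at zero has norm at most $C\varepsilon$.

For $g=0$, its derivative at zero is the invertible operator above, with $-y$ in the role of $\delta v_{t_1}$, plus the terms $-\varphi(\mu_t)y$ at times $t>t_1$. Fix $j$ so large that this derivative is invertible. By \eqref{eq:rkhs}, the derivative changes in operator norm by at most $C$ times the sum of $\|g\|$ and the norm of the unknown. Newton's iteration with the fixed derivative is thus a contraction of a small ball, and it gives a zero of norm at most $C\varepsilon$. Finally,
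\[
|\pi'_t-\pi_t|\leq C\bigl(|\delta\mu_t|+|\delta v_{t+1}|+|g(\mu_t)|\bigr).\qedhere
\]
\end{proof}

We can now prove the main result. Since its constant depends on the flow, we state it as a local minimax theorem. Algorithm~\ref{alg} uses no knowledge of that flow or of its modes.

\begin{theorem}\label{th:main}
Let $r\in\mathcal B$, with $\|r-r_0\|<K$, have a regular MFE $(\pi_t,\mu_t)$ whose limit is a saddle. Let $\mathcal N_n$ be the set of pairs consisting of a reward $r'\in\mathcal B$ and an MFE $(\pi'_t,\mu'_t)$ of $r'$ from $\mu_0$ with $\sup_t|\mu'_t-\mu_t|\leq n^{-1/2}$. Define
\[
\psi_n\triangleq c_*(\log n)^{1/|\sX|}\log\log n,\qquad
c_*\triangleq\frac1{2\kappa|\sX|}\left(\frac{|\sX|!\,\omega_1\cdots\omega_d}{2d}\right)^{1/|\sX|}.
\]
\begin{enumerate}
\item[(i)] The output of Algorithm~\ref{alg} satisfies
\[
\sup_{\mathcal N_n}E\|\hat r-r'\|_\infty\leq e^{-(1-o(1))\psi_n}.
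\]
\item[(ii)] For every ball $U\subset\PX$,
\[
\inf_{\tilde r}\sup_{\mathcal N_n}E\sup_{\mu\in U}|\tilde r(\mu)-r'(\mu)|\geq e^{-(1+o(1))\psi_n},
\]
where $\tilde r$ ranges over all estimators based on $n$ infinitely long trajectories.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $s_n$ by $\Omega s_n^{d+1}=\frac12\log n$. Then $s_n\log s_n/(2\kappa)\sim\psi_n$. Fix $\eta\in(0,1/2)$.

\emph{Upper bound.} Let the data come from an element of $\mathcal N_n$. All constants below are uniform over $\mathcal N_n$. Put $\varepsilon=n^{-1/2}\log n$. By Hoeffding's inequality, for large $n$ and with probability at least $1-1/n$, all empirical distributions up to time $T$ are within $\varepsilon$ of their means. We work on this event.

Let $\theta'=(r',V'_T)$ be the true parameter, and let $\tilde\mu_t,\tilde\nu_t$ be generated by $\pi^{\theta'}$ as in \eqref{eq:tel}. Lipschitz continuity in $\mu$ and the Bellman contraction give $|\pi_t^{\theta'}-\pi'_t|\leq C\varepsilon$. Stochastic matrices do not expand the $\ell^1$ norm, so
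\begin{equation}\label{eq:emp}
|\hat\nu_t-\tilde\nu_t|\leq CT\varepsilon\quad(t<T),\qquad|\hat\mu_T-\tilde\mu_T|\leq CT\varepsilon.
\end{equation}
Set $g=\hat r-r'$ and $\phi_t=V_t^{\hat\theta}-V_t^{\theta'}$, and let
\[
D_t\triangleq\log\pi_t^{\hat\theta}-\log\pi_t^{\theta'}=g(\hat\mu_t)+\beta P_{\hat\mu_t}\phi_{t+1}-\phi_t.
\]
Lemma~\ref{le:inv} gives
\begin{equation}\label{eq:gD}
\osc\phi_{t+1}\leq C|D_t|\quad(t<T),\qquad|g(\hat\mu_t)|\leq C(|D_t|+|D_{t-1}|)\quad(1\leq t<T).
\end{equation}
By the optimality of $\hat\theta$ and \eqref{eq:tel},
\[
0\leq\V(\hat\theta)-\V(\theta')
=\sum_{t<T}\beta^t\langle\tilde\nu_t,D_t\rangle+\sum_{t<T}\beta^t\langle\hat\nu_t-\tilde\nu_t,g(\hat\mu_t)\rangle+\beta^T\langle\hat\mu_T-\tilde\mu_T,\phi_T\rangle.
\]
All policies and all $\tilde\mu_t$ are bounded below, so $\langle\tilde\nu_t,D_t\rangle\leq-c|D_t|^2$ by Pinsker's inequality. By \eqref{eq:emp} and \eqref{eq:gD}, the other terms total at most $CT\varepsilon\sum_{t<T}\beta^t|D_t|$. At $t=0$ we use here that $\hat\nu_0$ and $\tilde\nu_0$ have the same state marginal, so that $\phi_0$ drops out. The Cauchy--Schwarz inequality now yields
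\[
\sum_{t<T}\beta^t|D_t|^2\leq CT^2\varepsilon^2.
\]

Since $s_n^{d+1/2}=o(\log n)$, it follows from \eqref{eq:gD} and $|\hat\mu_t-\mu_t|\leq2\varepsilon$ that
\[
|g(\mu_t)|\leq C\beta^{-t/2}T\varepsilon\leq n^{-1/2+o(1)}\qquad(1\leq t\leq s_n^{d+1/2}).
\]
We have $(1+\eta)(1-\eta)^{d+1}<1$. Theorem~\ref{th:ext}(i) therefore applies, with $s=(1-\eta)s_n$, to each coordinate of $g/(2K)$. It gives $\|g\|_\infty\leq\exp\{-((1-\eta)^2-o(1))\psi_n\}$. The exceptional event contributes $O(1/n)$, which is negligible. Let $\eta\to0$.

\emph{Lower bound.} Take $s=(1+\eta)s_n$ and $g=f_sy$, where $f_s$ is given by Theorem~\ref{th:ext}(ii) and $y\in\sE$ is fixed and nonzero. Since $(1-\eta)(1+\eta)^{d+1}>1$, we have $\sum_t|g(\mu_t)|^2=o(1/n)$. Proposition~\ref{pr:pert} gives a reward $r_n=r+g+g'$ and an MFE $(\pi'_t,\mu'_t)$ of it. For large $n$ this pair belongs to $\mathcal N_n$. Since $\|g'\|=o(n^{-1/2})$,
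\begin{equation}\label{eq:sep}
\sup_U|r_n-r|\geq\exp\{-((1+\eta)^2+o(1))\psi_n\}.
\end{equation}
All action and transition probabilities are bounded below. By the chain rule, the relative entropy between the two laws of the full data set is at most
\[
Cn\sum_{t\geq0}\bigl(|\pi'_t-\pi_t|^2+|\mu'_t-\mu_t|^2\bigr)=o(1).
\]
Their total variation distance thus tends to zero. Under one of the two laws, any estimator errs by at least half of $\sup_U|r_n-r|$ with probability at least $1/2-o(1)$. Use \eqref{eq:sep} and let $\eta\to0$.
\end{proof}

Solving $\psi_n\sim\log(1/\varepsilon)$ gives the sample size at which the minimax error reaches $\varepsilon$:
\[
\log n\sim2\Omega\left(\frac{2\kappa\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{|\sX|}.
\]

\begin{remark}
Both bounds apply to predictions of behavior. Under any new dynamics, initial distribution and known tolls, an MFE computed from $\hat r$ has regularized exploitability at most $2\|\hat r-r\|_\infty/(1-\beta)$ under $r$.

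Conversely, let $U$ be a small ball around $\mu_*$. Each $\mu\in U$ is the time-one distribution of an MFE of $r$, by Lemma~\ref{le:nf}. Compare this MFE with any MFE of $r_n$ from the same initial distribution, and let $D_t$ be the difference of their log-policies. Their time-one distributions differ by $O(|D_0|)$, so Lemma~\ref{le:inv} gives $|(r_n-r)(\mu)|\leq C(|D_0|+|D_1|)$. Thus, for some new initial distribution, the two indistinguishable games prescribe policies that differ by at least a constant times the bound \eqref{eq:sep}.
\end{remark}

\section{Example}

Consider three routes, with $\sX=\sA=\{1,2,3\}$ and $\beta=0.9$. The state is the current route and the action is the intended one. Let
\[
p(y|x,a)=0.6\cdot1_{\{y=x\}}+0.3\cdot1_{\{y=a\}}+\tfrac1{30},\qquad
r(x,a,\mu)=-\bigl(Q(\mu-\mu_*)\bigr)(x).
\]
Here $\mu_*$ is uniform, and $Q$ is a symmetric operator on zero-sum vectors with eigenvalues $h_1,h_2\geq0$. The uniform policy and $\mu_*$ form a stationary MFE, at which
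\[
M_\mu=0.6I,\qquad M_v=0.027I,\qquad B_\mu=-Q,\qquad B_v=0.54I.
\]
Hence $\chi(z)=\prod_{j=1}^2\bigl[(z-0.6)(1-0.54z)+0.027h_jz\bigr]$.

For $h_1=146/27$ and $h_2=656/27$, the modes are $1/2$ and $1/3$, and the other roots are $20/9$ and $10/3$. Condition \eqref{eq:dio} follows from the polynomial lower bound for linear forms in $\log2$ and $\log3$ \cite{Baker}. The stationary MFE is therefore a non-resonant saddle. The MFE of Lemma~\ref{le:nf} is regular for every initial distribution near $\mu_*$ outside two analytic curves. Since $\log3<2\log2$, \eqref{eq:kappa} gives $\kappa=\log3$, and
\[
c_*=\frac{(\frac32\log2\,\log3)^{1/3}}{6\log3}\approx0.159.
\]

For $Q=0$, both modes equal $0.6$ and $\mu_t-\mu_*=0.6^t(\mu_0-\mu_*)$. Every flow lies on a line, and a nonzero affine function times a Gaussian vanishes on it. By Remark~\ref{re:nec}, identification fails for every initial distribution. The exceptional set of rewards in Theorem~\ref{th:gen} therefore cannot be removed.

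\section{Conclusion}

We showed that one convergent equilibrium generically determines the normalized analytic reward of a finite MFG at every population distribution. For the Gaussian kernel and a saddle limit, we found the logarithmic asymptotics of the local minimax error, including the constant, and attained them by a concave maximum causal entropy program. Extrapolation from one flow is thus consistent, but it needs more than polynomially many trajectories, and longer observation does not help.

Several questions remain. The rate is asymptotic, and we give no explicit sample size beyond which it applies. We have not treated flows that fail to converge, or the rate at limits with more than $d$ modes. Continuous state spaces would require the separation of infinitely many modes.

\end{document}
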